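# Transport plans with connectivity constraints: how connected must the demand graph be?

Claude

*Autonomous unpublished manuscript*

**Abstract:** Moving mass from $n$ supply nodes to $m$ demand nodes never requires more than $n+m-1$ edges. Cazals and Mazauric place these nodes on two graphs and require connected sets of supply nodes to be sent to connected sets of demand nodes, which may call for many more edges. We ask which vertex connectivity of the demand graph guarantees $m+o(m)$ edges, for a fixed supply graph, when all the mass is moved and costs are unrestricted. We obtain three results.

First, if the supply graph is a cycle or a disjoint union of paths, connectivity 3 gives $m+O(\sqrt{nm\log m}+n)$ edges, while connectivity 2 is not enough when $n\ge5$. Second, for the same supply graphs and connectivity 3, $m+O(\sigma^{-25})$ edges suffice if every supply node holds at least a fraction $\sigma$ of the mass. Thus every weighted 3-connected graph splits into $n$ connected parts of exactly equal mass, with only $n^{O(1)}$ vertices divided between parts, however large the graph is. Third, for any connected supply graph on at least three vertices, the connectivity needed lies between $\ell-1$ and $4\ell-1$, where $\ell$ is the largest number of leaves of a spanning tree.

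**Key-words:** Optimal transportation, connectivity constraints, transport size, Győri–Lovász theorem, closed walks, maximum leaf number

## 1 Introduction

A basic solution of a transportation problem with $n$ supply nodes and $m$ demand nodes uses at most $n+m-1$ edges. When $m$ is much larger than $n$, almost every demand node therefore has a single supplier. Cazals and Mazauric [2] introduced transport between a *supply graph* and a *demand graph*, in which connected sets must be sent to connected sets. The classical bound is then lost. They make the number of edges an input of their problems, prove these problems NP-complete, and show that a cost bound can force quadratically many edges. We ask when the classical behaviour survives: which demand graphs admit, for all masses, a connected plan in which almost every demand node has a single supplier?

The closest earlier result is the theorem of Győri [7] and Lovász [12]: an $n$-connected graph can be partitioned into $n$ connected parts of any prescribed sizes. It has a weighted form with additive error [4, 3], fast approximate forms [1], and a recent polynomial-time algorithm [8]. For general graphs, these results need connectivity equal to the number of parts. For partitions of the *edges* into connected parts of a given size, 4-edge-connectivity is enough [10], but such parts may share any number of vertices. In fair division, subdivided graphs are known to obstruct connected shares [9], and our 2-connected example is of that kind.

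We show that once a few vertices may be shared, the number of parts no longer determines the connectivity required. The branching of the supply graph determines it, up to a constant factor. We know of no earlier bound of the form $m+o(m)$ for an arbitrary fixed number of parts under constant vertex connectivity.

**Paper overview and contributions.** Section 2 defines the *excess* of a plan, its number of edges minus $m$. Section 3 gives demand graphs that force a linear excess. Section 4 constructs plans of small excess: first for 3-connected demand graphs when the supply graph is a cycle or a disjoint union of paths, then for general supply graphs. Our results concern the existence of plans, and give no guarantee on their cost. The proofs are collected in the appendix.

## 2 Problem formulation

### 2.1 Pre-requisites

**Notations.** The supply graph $G$ has vertices $1,\dots,n$, called *suppliers*, with supplies $X_i>0$. The demand graph $G'=(V',E')$ is connected and has $m$ vertices, with demands $Y_v>0$. Supplies and demands both sum to 1. We set $\sigma=\min_iX_i$, so that $n\le1/\sigma$. The *mass* of $A\subseteq V'$ is $Y(A)=\sum_{v\in A}Y_v$. A vertex set is *connected* if it induces a connected subgraph. The constants in $O(\cdot)$ are absolute.

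A *plan* is a matrix $f\ge0$ with $\sum_vf_{i,v}=X_i$ and $\sum_if_{i,v}=Y_v$. Let $S_i(f)=\{v:f_{i,v}>0\}$.

**Definition 1.** *(Strict connectivity constraints [2]) A plan is* admissible *if every $S_i(f)$ is connected and $S_i(f)\cup S_j(f)$ is connected for every edge $ij$ of $G$.*

**Two classical tools.** We use the following facts.

- *Tree splitting.* In a tree of total vertex weight $w$, one can delete at most $w/\tau$ vertices so that every component has weight at most $\tau$. (Root the tree, and repeatedly cut at a lowest vertex whose remaining subtree weighs more than $\tau$.)
- *$st$-orders* [11]. If a graph $Q$ together with the edge $st$ is 2-connected, its vertices can be ordered from $s$ to $t$ so that every prefix and every suffix is connected in $Q$.

### 2.2 Excess and connectivity threshold

**Definition 2.** *The* excess *of a plan is $\sum_i|S_i(f)|-m$. The excess of an instance is the least excess of an admissible plan. The* threshold *$\kappa(G)$ is the least $\kappa\ge1$ such that the excess is $o(m)$, uniformly over all $\kappa$-connected demand graphs and all supplies and demands.*

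In the terms of [2], $m$ plus the excess is the least transport size for which `EMD-FCC` is feasible with full flow and strict constraints.

Let $\ell(G)$ be the largest number of outside neighbours of a connected vertex set of $G$, with $\ell(G)=1$ if $G$ has no edge. For a connected graph on at least three vertices, this is the largest number of leaves of a spanning tree.

It is convenient to let a supplier cross vertices that it does not serve. A *cover* is a plan $f$ together with connected sets $S_i\supseteq S_i(f)$ such that $S_i\cup S_j$ is connected for every edge $ij$ of $G$. Its excess is $\sum_i|S_i|-m$.

**Lemma 1.** *A cover of excess $e$ yields an admissible plan of excess at most $2e$.*

## 3 Low connectivity forces a linear excess

The first obstruction applies even when the supply graph has no edge.

**Lemma 2.** *For every $G$ with $n\ge5$, there are arbitrarily large 2-connected demand graphs, and masses with $\sigma\ge1/(20n)$, whose excess is at least $(m-10)/12$.*

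The second comes from the branching of the supply graph.

**Lemma 3.** *Let $\ell=\ell(G)$, and let $c\ge1$ be an integer with $2c<\ell$. There are arbitrarily large $2c$-connected demand graphs, and masses, whose excess is at least $m/(10c\ell)-1$.*

## 4 Plans of small excess

We first construct closed walks (Section 4.1). We then cut them into parts (Sections 4.2 and 4.3), and finally treat general supply graphs (Section 4.4).

### 4.1 Closed walks with few repeats

A *closed walk* is a cyclic sequence of vertices in which consecutive terms are equal or adjacent. Its number of *repeats* is its number of terms minus its number of distinct vertices.

In a 3-connected graph, any three vertices lie on a cycle [5], but four need not. Spanning closed walks with controlled repetitions are known for planar 3-connected graphs [6]. The following bound needs no planarity and does not depend on the size of the graph.

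**Lemma 4.** *Any $N$ vertices of a 3-connected graph lie on a closed walk with at most $N(2\lceil\log_2N\rceil+1)$ repeats.*

### 4.2 Paths and cycles, with arbitrary supplies

Cutting such a walk into consecutive pieces gives a first bound.

**Theorem 1.** *If $G$ is a cycle or a disjoint union of paths and $G'$ is 3-connected, the excess is $O(\sqrt{nm\log m}+n)$.*

### 4.3 An excess that does not depend on the number of demand nodes

The walk can be chosen so that the pieces hanging from it have small mass. However, a light piece may have many vertices, and an exact cut may fall inside it. We avoid sharing such a piece by moving the cut to its boundary and correcting the error through a third supplier.

**Lemma 5.** *There is an absolute constant $c_0>0$ with the following property. Let $G$ be a cycle or a disjoint union of paths, and let $G'$ be 2-connected with a cycle $W$. Suppose that $V'$ is partitioned into connected sets of mass at most $c_0\sigma^{24}$, each containing exactly one vertex of $W$. Then there is a cover of excess at most $5n$.*

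Together with Lemma 4, this gives our main result.

**Theorem 2.** *If $G$ is a cycle or a disjoint union of paths and $G'$ is 3-connected, the excess is $O(\sigma^{-25})$. For equal supplies it is $O(n^{25})$.*

By Lemma 2, connectivity 3 cannot be lowered. Some excess is also unavoidable. In $K_{3,m-3}$ with uniform masses and $m>n$, every supplier uses one of the three central vertices, so the excess is at least $n-3$.

### 4.4 General supply graphs

For a branching supply graph, we replace the walk by several nearly disjoint walks that meet frequently.

**Theorem 3.** *Let $G$ be any supply graph and $\ell=\ell(G)$. If $G'$ is $(4\ell-1)$-connected, the excess is $O\big(\ell^3(n^{1/4}m^{3/4}+n)\big)$.*

Lemmas 2 and 3 and Theorems 1 and 3 now answer our question.

**Corollary 1.** *Every supply graph satisfies $\ell(G)-1\le\kappa(G)\le4\ell(G)-1$. If $G$ is a cycle or a disjoint union of paths and $n\ge5$, then $\kappa(G)=3$.*

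## 5 Conclusion

Connected plans with $m+o(m)$ edges are guaranteed when the connectivity of the demand graph reaches a threshold of order $\ell(G)$. For paths and cycles on at least five vertices, the threshold is exactly 3, and the excess is then bounded in terms of the smallest supply alone.

Three questions remain open. We do not know whether the bound of Theorem 2 can be made a function of $n$ alone when some supplies are very small. We have not optimized its exponent, and we know of no lower bound above linear in $n$. Finally, Corollary 1 leaves a factor of about 4 for general supply graphs.

## 6 Appendix

### 6.1 Proofs for covers and lower bounds – sections 2 and 3

*Proof of Lemma 1.* Call $(i,v)$ *idle* if $v\in S_i$ and $f_{i,v}=0$. Every vertex $v$ has a supplier $o(v)$ with $f_{o(v),v}>0$, so there are at most $e$ idle pairs. For each $i$, fix a spanning forest of $G'[S_i]$ whose roots are the vertices of $S_i(f)$.

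For each idle pair $(i,v_0)$, let $v_0,\dots,v_r$ be the path to its root. Add $\eta$ to $f_{i,v_0}$ and to $f_{o(v_t),v_{t+1}}$ for $t<r$. Subtract $\eta$ from $f_{i,v_r}$ and from $f_{o(v_t),v_t}$ for $t<r$. Row and column sums are preserved, and only positive entries decrease.

For small $\eta>0$, we obtain a plan that is positive on every pair of the cover. Each further positive pair is $(o(v),v^+)$, where some $(i,v)$ is idle and $v^+$ is the parent of $v$ in the forest of $i$. There are at most $e$ such pairs. They preserve connectivity, since $v^+$ is adjacent to $v\in S_{o(v)}$. □

*Proof of Lemma 2.* Replace each edge of $K_4$ by a path with $2L+1$ inner vertices, so that $m=12L+10$. Give demand $0.165$ to each of the six midpoints, and $0.01$ in total to the other vertices. Give at least $0.19$ to each of five suppliers, and at least $1/(20n)$ to every other one.

Each of the five must serve two midpoints. Its set therefore contains two of the three half-paths at some vertex of $K_4$. Two of the five do so at the same vertex, and share the $L$ inner vertices of a half-path. □

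*Proof of Lemma 3.* Take $m>10\ell$ and $V'=\mathbb Z_m$, and join vertices at cyclic distance at most $c$. This graph is $2c$-connected. All demands are $1/m$. Let $A$ be a connected set of suppliers with $\ell$ outside neighbours. Give $A$ a total supply below $1/m$, and give each of these neighbours at least $1/(2\ell)$.

Consider an admissible plan of excess $e$. The set served by $A$ is connected, and we may assume that it contains $0$. Each of its vertices is also served from outside $A$, so it has at most $e$ vertices. Hence each of the $\ell$ neighbours serves a vertex of $[-ce,ce]$.

Let $h=\lfloor m/(5\ell)\rfloor$, and suppose $ce<h$. Each neighbour serves at least $m/(2\ell)>2h+1$ vertices, so its set contains a path from $[-ce,ce]$ that leaves $[-h,h]$. At least $c+1$ of these paths first leave on the same side, say the right. Each of them meets every group of $c$ consecutive vertices in $(ce,h]$. Every such group thus contributes at least 1 to the excess, and
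$$e\ge h/c-e-1.$$
This also holds if $ce\ge h$, and it gives the claim. □

### 6.2 Proofs for closed walks – sections 4.1 and 4.2

*Proof of Lemma 4.* Let $L=2\lceil\log_2N\rceil$. Start from the walk consisting of one prescribed vertex. We add the others in turn, with at most $L+1$ new repeats each, and keep one marked occurrence of each vertex already treated. The marks cut the current walk $W$ into fewer than $N$ *stretches*, each beginning with a mark.

Let $z$ be the next vertex. If it lies on $W$, mark it. Otherwise let $F$ be the component of $G'-V(W)$ containing $z$. The *top* of a block of $F$ is its vertex closest to $z$, and its other vertices are *children* of the top. This makes $V(F)$ a tree rooted at $z$, and depth refers to this tree. A vertex is *inner* if it has a child, and is an *exit* if it has a neighbour on $W$.

A vertex and its parent lie on a cycle of their block, or form a one-edge block. So for $v$ of depth $j$, the $j$ blocks between $v$ and $z$ contain a *detour* from $v$ to $z$ and back. Inserting it into a walk that meets these blocks only at $v$ adds at most $j$ repeats.

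*Case 1: some exit $v$ has depth at most $L$.* Replace an occurrence $x$ of a neighbour of $v$ by $x,v,x$, and insert the detour at $v$.

*Case 2: there is no such exit.* Consider a block whose top has depth less than $L$.

- If it has at least three vertices, at least two of its non-top vertices are inner. Otherwise, at most two vertices would separate the rest of the block from $W$.
- If it is a single edge, its non-top vertex has degree at least 3, and hence at least two children.

In the second situation, that vertex is the top of two blocks or of a block with at least three vertices. It follows that every inner vertex of depth at most $L-2$ has at least two inner grandchildren. Since $z$ is inner, there are at least $2^{L/2}\ge N$ inner vertices of depth $L$.

Each of them has an exit among its proper descendants, as it is not a cut vertex of $G'$. Choose one such exit for each, and an occurrence on $W$ of a neighbour of that exit. Two of these occurrences, $x$ and $y$, lie in the same stretch. Let $p$ and $q$ be the corresponding exits, and let $v$ be their lowest common ancestor. Its depth is less than $L$.

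There is a $p$–$q$ path through $v$ whose other vertices are descendants of $v$. To find it, climb from $p$ and $q$ to two distinct children of $v$. Then join these children to $v$ by paths meeting only in $v$, using 2-connectivity if they belong to the same block.

Replace the part of the stretch strictly between $x$ and $y$ by this path, first duplicating $x$ if the two occurrences coincide. This keeps all marks and adds at most one repeat. Finally, insert the detour at $v$. □

*Proof of Theorem 1.* Number the suppliers so that edges of $G$ join cyclically consecutive indices. Let $T$ be a spanning tree of $G'$, and let $s\ge1$ be an integer. Choose a nonempty set $Z$ of at most $m/s+1$ vertices such that the components of $T-Z$ have at most $s$ vertices. Let $W$ be the walk through $Z$ given by Lemma 4.

Attach each component of $T-V(W)$ to one occurrence on $W$ of one of its neighbours. An occurrence together with its components is a *bunch*. Divide the demand of each vertex of $W$ equally among its occurrences.

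Lay out the demands on $[0,1]$, bunch by bunch along $W$, each occurrence being followed by its components one at a time. Cut into intervals of lengths $X_1,\dots,X_n$. At each cut, give both adjacent suppliers the occurrence of the bunch containing the cut, and the whole component containing it, if there is one.

Each supplier receives a subwalk with components attached to it. Consecutive sets intersect, and the last set touches the first because $W$ is closed. This is a cover of excess $O((m/s+1)\log m+ns)$. Take $s=\lceil\sqrt{m\log m/n}\,\rceil$ and apply Lemma 1. □

### 6.3 Proofs for exact cuts – section 4.3

*Proof of Lemma 5.* Assume $n\ge2$, and number the suppliers as in the previous proof, with indices modulo $n$. Call the given connected sets *bunches*. For a sufficiently large absolute constant $C$, put
$$u=1/\lceil C/\sigma\rceil,\qquad \Lambda=u^8,\quad\gamma=u^{13},\quad\lambda=u^{18},\quad\rho=u^{21},\quad\varepsilon=u^{24}.$$
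With $c_0=(2C)^{-24}$, every bunch has mass at most $\varepsilon$. Implicit constants below do not depend on $C$.

**Step 1: a circular layout.** Cut $W$ into paths so that the bunches of each path form a set $U$ of mass between $\sigma/8$ and $\sigma/2$. Call $U$ a *section*, and let $s,t$ be the ends of its path.

The *core* of $U$ is the block of $G'[U]+st$ containing that path. The components of $G'[U]$ minus the core are *atoms*. An atom has exactly one neighbour in the core, its *anchor*. Each of its vertices reaches $W$ inside its own bunch, necessarily through the anchor. So the atom lies in the bunch of its anchor, and has mass at most $\varepsilon$.

List the sections in the order of $W$. Within a section, list the core in $st$-order, each core vertex being followed by its atoms one at a time. Give the vertices consecutive half-open intervals of lengths $Y_v$ on the circle $\mathbb R/\mathbb Z$. Let $p(v)$ be the start of the interval of $v$. A point is *free* if it is not interior to the interval occupied by an atom.

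> **(A)** Take $n$ free points in distinct sections. Assign to each of the $n$ arcs between them the vertices whose intervals it meets. At each point, assign to both adjacent arcs the last core vertex starting at or before that point. Then the $n$ sets are connected, consecutive sets intersect, and their total size is at most $m+n$.

Indeed, each set consists of a suffix of a core, some whole cores, a prefix of a core, and whole atoms anchored in these. Consecutive cores are joined by an edge of $W$.

> **(B)** For every vertex $v$ of an atom $A$ with anchor $a$, some path starts at $a$, runs inside $A$ through $v$, and ends at a vertex $b(v)\notin A\cup\{a\}$.

To see this, take two paths from $v$ that meet only in $v$ and stop on leaving $A$. They exist by 2-connectivity. If neither ends at $a$, follow a path from $a$ inside $A$ until it first meets them, and reroute one of them along it.

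Fix these paths. Note that $b(v)$ lies in another section than $v$. The *span* of $v$ is $d(v)=p(b(v))-p(v)\in\mathbb R/\mathbb Z$.

Let $D\subset\mathbb R/\mathbb Z$ be the set of differences of the partial sums $X_1+\dots+X_j$. Then $0\in D=-D$, its size $q$ is at most $\sigma^{-2}$, and its nonzero elements lie in $[\sigma,1-\sigma]$. Call $v$ *resonant* if its span is within $3\lambda$ of $D$. When such a vertex is close to one cut, $b(v)$ may be close to another. We first make this rare.

**Step 2: removing resonance.** To *move* an atom to an adjacent vertex $b$, its *target*, delete it from the list and reinsert it just after $b$. It becomes an atom anchored at $b$ if $b$ is a core vertex, and merges with the atom of $b$ otherwise. Call the resulting atom *altered*. If no target is itself moved, (A) still holds, and the paths in (B) remain available for unaltered atoms.

We claim that atoms of total mass at most $\Lambda/2$ can be moved so that, in the new layout,
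$$\text{the altered atoms and the resonant vertices of unaltered atoms have total mass }O(\sigma^3/C).\tag{1}$$
In this step, $p$ and $d$ refer to the old layout.

Cut the circle into *slots* of length $\Lambda$. Group consecutive slots into at most $4/\sigma$ *sectors* of length at most $\sigma/2$. For $\delta\in D\setminus\{0\}$, let $R_\delta$ be the set of atom vertices whose span is within $\Lambda$ of $\delta$. A slot $J$ is *$\delta$-dense* if the vertices $v\in R_\delta$ with $p(v)\in J$ have mass at least $\gamma$. The *zone* of $(J,\delta)$ is the set of points within $2\Lambda$ of $J\cup(J+\delta)$. It consists of two disjoint intervals.

For each sector and each $\delta\ne0$ in turn, select the first $\delta$-dense slot of the sector whose zone avoids the zones already selected, if there is one. There are $K\le4\sigma^{-3}$ selections.

For a selection $(J,\delta)$, list the atoms containing a vertex $v\in R_\delta$ with $p(v)\in J$. Give each listed atom the target $b(v)$ for one such $v$. Draw $\xi$ uniformly in $[0,\gamma]$, independently for each selection, and move the shortest initial part of this list with mass at least $\xi$. Its mass $\xi'$ lies in $[\xi,\xi+\varepsilon]$.

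The listed atoms lie in the interval of the zone around $J$. The targets, and any atoms containing them, lie in the interval around $J+\delta$. Hence no atom is listed twice and no target is moved. The moved mass is at most $K(\gamma+\varepsilon)\le\Lambda/2$, and the altered atoms have mass at most $10K\Lambda$. The difference between the positions of two unmoved vertices changes by at most $\Lambda/2$.

We set aside three groups of atom vertices $v$.

- Those with $p(v)$ within $10\Lambda$ of a translate of a selected zone by an element of $D$. Their mass is $O(Kq\Lambda)$.
- Those with $d(v)$ within $\Lambda$ of $0$. They lie within $\Lambda$ of a boundary between sections, so their mass is $O(\Lambda/\sigma)$.
- Those in some $R_\delta$ whose slot is not $\delta$-dense. Their mass is at most $q\gamma/\Lambda$.

Let $v$ be any other atom vertex. Its atom is unaltered. If $b(v)$ is in a listed atom, the new span of $v$ is within $2\Lambda$ of $y-p(v)$ for some point $y$ of a selected zone. As $v$ is not in the first group, it is not resonant. If $b(v)$ is not in a listed atom and $v$ is in no $R_\delta$, its new span is at least $\Lambda/2>3\lambda$ away from $D$.

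There remains the case where $b(v)$ is not in a listed atom, $v\in R_\delta$, and the slot of $v$ is $\delta$-dense. The zone of this slot avoids all selected zones. So an earlier slot $J$ of the same sector was selected for $\delta$. Measure positions from the start of $J$. Then
$$10\Lambda<p(v)\le\sigma/2,\qquad |p(b(v))-p(v)-\delta|\le\Lambda,\qquad\sigma\le\delta\le1-\sigma.$$
The targets of this selection start in $[\delta-\Lambda,\delta+2\Lambda]$, inside the arc from $p(v)$ to $p(b(v))$. Its listed atoms lie in $[-\varepsilon,\Lambda+\varepsilon]$, outside that arc. The new span of $v$ is therefore $\xi'$ plus a function of the other draws. Hence $v$ is resonant with probability at most $q(6\lambda+\varepsilon)/\gamma$.

The expected mass in (1) is thus
$$O\big(Kq\Lambda+\Lambda/\sigma+q\gamma/\Lambda+q\lambda/\gamma\big)=O(\sigma^3/C).$$
Fix an outcome satisfying (1). From now on, positions and spans refer to the new layout. Its sections have length at most $0.6\,\sigma$.

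**Step 3: placing the cuts approximately.** The *class* of a non-resonant vertex of an unaltered atom is the arc of $(\mathbb R/\mathbb Z)\setminus D$ containing its span. An unaltered atom $A$ is *clean* if its resonant vertices have mass at most $Y(A)/(20q)$. In a clean atom, some class has mass at least $Y(A)/(2q)$. Choose one as the *colour* of $A$. By (1), the atoms that are not clean have total mass $O(\sigma/C)$.

Cut the circle into *windows* of length $\lambda$. A clean atom is *flanked* if it lies in a window containing clean atoms of its colour of total mass at least $\rho$ before it, and likewise after it. The clean atoms that are not flanked have mass at most
$$\varepsilon/\lambda+2q(\rho+\varepsilon)/\lambda=O(\sigma/C).$$
Let $B$ be the part of the circle occupied by all atoms other than the flanked ones. For large $C$, its measure $|B|$ is at most $\sigma/8$.

Put $r=\rho/4$, $t_j=\theta+X_1+\dots+X_j$ and $I_j=[t_j-r,t_j+r]$. By averaging, we can fix $\theta$ so that
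$$\sum_j|B\cap I_j|\le2nr|B|\le r/4.\tag{2}$$

The $j$th cut will lie in $I_j$, and supplier $j$ will receive the arc ending there. Call $j$ *active* if $I_j$ meets a flanked atom, and let $c_j$ be the colour of one such atom. The intervals $I_j^+=[t_j-\lambda-r,t_j+\lambda+r]$ are pairwise disjoint. For active $j$, each of the two components of $I_j^+\setminus I_j$ contains clean atoms of colour $c_j$ of total mass at least $\rho-2r-2\varepsilon\ge\rho/3$.

Let $v$ be a non-resonant vertex of one of these atoms. The point $t_j+d(v)$ is more than $3\lambda$ from every $t_k$, and $p(b(v))$ is within $\lambda+r$ of it. Since $\lambda>2r+\varepsilon$, we obtain:

> **(C)** The interval of $b(v)$ avoids every $I_k^+$. The supplier that receives $b(v)$ depends only on $j$ and the class of $v$, whatever the cuts in $I_1,\dots,I_n$.

Let $k(j)$ be this supplier for the class $c_j$.

**Step 4: adjustable transfers.** Let $A$ be one of the atoms just considered, with anchor $a$. Add to $G'[A\cup\{a\}]$ a vertex $\omega$. Join it to $a$, and to every vertex of $A$ adjacent to some $b(v)$ with $v\in A$ of class $c_j$. Let $Q$ be the block containing the edge $a\omega$. It contains all neighbours of $\omega$ and, by (B), all vertices of $A$ of class $c_j$.

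Each component of $A\setminus Q$ has a single neighbour in $Q$, which lies in $A$ because $A$ is connected. Suppose that a component contains a non-resonant vertex $v$. The path in (B) enters it through that neighbour, and can leave it only by stepping to $b(v)$. We give this component to the supplier that receives $b(v)$, and call it a *gift*.

Let $A^*$ be $A$ minus its gifts. Then $Y(A^*)\ge Y(A)/(2q)$. The remaining components consist of resonant vertices, so their mass is at most $Y(A)/(20q)\le Y(A^*)/10$.

List $A^*$ following an $a\omega$-order of $Q$, with each remaining component just after its neighbour. Cut this list inside any vertex of $Q\cap A$, sharing that vertex. The first part, together with $a$, is connected. Every component of the second part is adjacent to a vertex $b(v)$ received by $k(j)$. So the second part can be handed to $k(j)$. We can also hand over all of $A^*$, or none of it.

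A *valve* is a family of such atoms, on one side of $I_j$, whose sets $A^*$ have total mass between $10\varepsilon$ and $11\varepsilon$. Its atoms have total mass at most $22q\varepsilon$. Since $44q\varepsilon\le\rho/3$, we can choose two disjoint valves on each side of $I_j$. Gifts are made only from the atoms of these four valves.

Concatenate the lists of a valve. This shows that it can hand over any amount in $[0,10\varepsilon]$, outside an exceptional set of measure at most $1.1\varepsilon$, while sharing at most one vertex.

Two valves can hand over *every* amount $z\in[9\varepsilon,11\varepsilon]$, by an argument in the manner of Steinhaus [13]. Write $z=y+(z-y)$ with $y\in[\varepsilon,9\varepsilon]$. The values of $y$ for which one of the two terms is exceptional have measure at most $2.2\varepsilon<8\varepsilon$.

**Step 5: the exact cuts.** For each active $j$, consider the following nominal transfers. Supplier $j$ makes the gifts of the two left valves and hands $10\varepsilon$ to $k(j)$. Supplier $j+1$ does the same with the two right valves. A transfer from a supplier to itself has no effect.

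Let $e_i$ be the net gain of supplier $i$. By (C), it does not depend on the final cuts. We have $\sum_ie_i=0$ and $\sum_i|e_i|\le176\,qn\varepsilon\le r/4$. Set
$$s_j=t_j-(e_1+\dots+e_j)+\tau,\qquad|\tau|\le r/4.$$
Then $|s_j-t_j|\le r/2$, and the arc from $s_{j-1}$ to $s_j$ has length $X_j-e_j$. By (2), we can choose $\tau$ so that no $s_j$ lies in $B$.

If $s_j$ is free, put $\eta_j=0$. Otherwise it lies in a flanked atom, so $j$ is active. Move $s_j$ back by $\eta_j\le\varepsilon$ to the start of that atom. It stays in $I_j$.

The cuts are now free and at least $\sigma-2r$ apart, so they lie in distinct sections. Apply (A) and make the gifts. For each active $j$, let the left valves hand over $10\varepsilon-\eta_j$ and the right valves $10\varepsilon+\eta_j$. This compensates suppliers $j$ and $j+1$ for the moved cut, and leaves the total handed to $k(j)$ unchanged. Every supplier $i$ thus serves exactly $X_i$.

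The transfers remove vertices only from the atoms of valves. By (C), they remove none of the vertices $b(v)$ to which transferred sets are attached. All sets therefore remain connected, and consecutive sets still share a core vertex. The excess is at most $n$ for the cuts plus $4n$ for the valves. □

*Proof of Theorem 2.* To *duplicate* a vertex, add an adjacent copy with the same neighbours, and divide the demand between the two. This preserves 2-connectivity. After $h$ duplications, a cover of excess $e$ projects to a cover of the original graph of excess at most $e+h$.

Let $\varepsilon=c_0\sigma^{24}$. Split a spanning tree at $O(1/\varepsilon)$ vertices into components of mass at most $\varepsilon/2$. Take a walk $W$ through these vertices by Lemma 4, and form bunches as in the proof of Theorem 1. Using $O(\varepsilon^{-1}\log\varepsilon^{-1})$ duplications, give each occurrence its own vertex.

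If a bunch has mass $\mu>\varepsilon$, replace its vertex on $W$ by $O(\mu/\varepsilon)$ consecutive copies. Distribute its demand and its components so that each copy has demand at most $\varepsilon/2$ and components of total mass at most $\varepsilon/2$. This takes $O(1/\varepsilon)$ more duplications in all.

Now $W$ is a cycle and Lemma 5 applies. After projection and Lemma 1, the excess is $O(n+\varepsilon^{-1}\log\varepsilon^{-1})=O(\sigma^{-25})$. □

### 6.4 Proof for general supply graphs – section 4.4

*Proof of Theorem 3.* Let $k=2\ell$, so that $G'$ is $(2k-1)$-connected. Put $t=\lceil(m/n)^{1/4}\rceil+1$, $r=t^2$ and $s=t^3$. By Lemma 1, it suffices to find a cover of excess $O(\ell^3m/t+\ell ns)$. If $m\le s$, take every $S_i$ equal to $V'$. Assume $m>s$.

**Step 1: disjoint balls along a tree.** Tree splitting gives a set $Z$, with $2\le|Z|=O(m/s)$, such that every vertex is within distance $s$ of $Z$. Let $T$ be a tree containing $Z$ with the fewest edges. The vertices of $Z$ and the branch vertices cut $T$ into $O(m/s)$ paths. On each path, place *centres* at positions $2r,4r,\dots$, as long as at least $2r$ edges remain.

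For a centre $x$ and any vertex $y$ of $T$,
$$\operatorname{dist}_{G'}(x,y)\ge\min(2r,\operatorname{dist}_T(x,y)).$$
Otherwise, delete that many initial edges of the tree path from $x$ to $y$, with the vertices between them, and add a shortest $x$–$y$ path. This connects $Z$ with fewer edges.

Hence the balls $B_x$ of radius $r-1$ around the centres are pairwise disjoint. Each meets $T$ in a path $P_x$ of $2r-1$ vertices, along which the distances from $x$ in $T$ and in $G'$ agree. There are at most $m/r$ balls. Call a ball *small* if it has at most $s$ vertices. At most $m/s$ balls are not small, so $T$ has $O(rm/s+m/r)=O(m/t)$ edges outside the paths $P_x$ of small balls.

**Step 2: many paths in a small ball.** Let $B=B_x$ be small, and let $a,b$ be the ends of $P_x$. We claim that $G'[B]$ has $k$ paths from $a$ to $b$ such that only $O(k^2\sqrt{|B|})$ vertices lie on more than one.

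A *separator* is a subset of $B$ meeting every $a$–$b$ path of $G'[B]$. Take a maximal family of pairwise disjoint separators of size at most $k-1$. Let $h$ be their number and $U$ their union. Every separator meets $U$ or has at least $k$ vertices. Menger's theorem, with capacity $k$ on $U$ and 1 elsewhere, gives $k$ paths that share only vertices of $U$. It remains to bound $|U|\le(k-1)h$.

The *level* of $v\in B$ is the least number of vertices of $U$ on an $a$–$v$ path of $G'[B]$. The vertex $a$ has level 1, and $b$ has level at least $h$. Let $C_j$ be the set of vertices of $U$ of level $j$. Let $D_j$ be the set of vertices of level $j$ or $j+1$ outside $C_j$. All neighbours of $D_j$ in $B\setminus D_j$ belong to $C_j\cup C_{j+2}$.

Call $j\in\{1,\dots,h-1\}$ *good* if $|C_j|+|C_{j+2}|\le2k-2$. These sums total at most $(2k-2)h$, so the number $g$ of good indices is at least $h/(2k-1)-1$.

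For good $j$, choose a vertex $q_j$ of $P_x$ of level $j+1$. The graph $G'-(C_j\cup C_{j+2})$ is connected and $B\ne V'$. So some path from $q_j$ stays in $D_j$ until it leaves $B$, and $|D_j|\ge r-\operatorname{dist}(x,q_j)$. The right-hand side takes each positive integer value at most twice, and each vertex lies in at most two sets $D_j$. Therefore $2|B|\ge g^2/4$. This gives $h=O(k\sqrt{|B|})$ and proves the claim.

**Step 3: stages and lanes.** Walk around $T$ from a vertex of $Z$, using each edge twice, and cut this tour into *stages*. Each traversal of $P_x$, for $B_x$ small, is one stage. Each other traversal of an edge is one stage.

Give every stage $\ell$ *lanes*, which are paths from its first vertex to its last. For an edge, take $\ell$ copies of it. For a small ball, divide the $2\ell$ paths of Step 2 between its two stages. Each lane has at most $s$ vertices.

Every vertex of $Z$ is on a lane. Attach the vertices outside the lanes by a breadth-first forest of depth at most $s$, and add each of its trees to one lane containing the root. Call the resulting connected sets *loaded lanes*. By the Cauchy–Schwarz inequality, $\sum_x\sqrt{|B_x|}\le m/t$. So the loaded lanes have total size $m+O(\ell^3m/t)$. Allot each demand to one loaded lane containing its vertex.

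**Step 4: routing the suppliers.** Suppliers are *waiting*, *open* or *finished*. Initially one is open and the others are waiting. A supplier finishes when its supply is used up, and its waiting neighbours then open. If no supplier is left open, open any waiting one.

In the current component of $G$, the finished suppliers, if any, form a connected set whose outside neighbours are the open suppliers. So at most $\ell$ suppliers are open at any time.

Process the stages in order, until all suppliers have finished. We maintain that, at the start of a stage, each open supplier has a connected set containing the first vertex of that stage. Tentatively distribute the $\ell$ loaded lanes among the open suppliers, at least one to each. If all of them would keep a positive supply, accept this distribution.

Otherwise the stage is *critical*. The union of its loaded lanes has a spanning tree of depth at most $2s$, rooted at the first vertex of the stage. Serve the demands allotted to the stage in preorder, using one open supplier until it finishes, then another, and so on. Begin with a supplier that the tentative distribution would have exhausted, so that at least one finishes.

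Every supplier that is open at some time during a critical stage receives one lane. If it serves an interval of the preorder, it also receives that interval and the tree path from the root to the start of the interval. Its set remains connected, and contains both the first and the last vertex of the stage.

For each edge $ij$ of $G$, when the first of $i,j$ finishes, the other is open or opens. Their sets then share the first vertex of that stage. We have therefore built a cover.

There are at most $n$ critical stages. They involve at most $\ell n+n$ pairs consisting of a stage and a supplier open in it. Each pair adds $O(s)$ to the total size of the loaded lanes. The excess is thus $O(\ell^3m/t+\ell ns)$. □
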